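# Sharp thresholds for pathway selection by convex penalties in logistic regression

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62J07, 62J12

**Keywords:** Convex penalty; Gene and pathway; Irrepresentable condition; Logistic regression; Lower bound

## Abstract

Nonconvex penalties are recommended for pathway selection because they avoid the irrepresentable condition. We ask when a convex penalty can do the same if it may be nonseparable and tailored to the design and the sample size. Consider logistic regression without intercept and a bounded, full-rank design of fixed dimension. If the success probabilities are restricted to the interval $(0.1760\ldots,0.8239\ldots)$, every such design admits a convex penalty that is consistent in both selection and estimation. For any larger open interval, there is a design with two genes on which no convex penalty has both properties, even with data-driven tuning. We give the corresponding criterion for natural exponential families with an everywhere finite cumulant function, and we obtain two further sharp constants for logistic regression. Under sparsity, eigenvalue and signal conditions that allow growing dimension, a suitable convex penalty exists when the Fisher information retains a fraction greater than $0.5802\ldots$ of its null value. In fixed dimension with at most $s$ important pathways, the group Lasso works whenever the Fisher information has condition number below $(\sqrt{s+1}+1)/(\sqrt{s+1}-1)$, and no choice of convex penalties raises this threshold. All three thresholds are worst-case over designs. We do not claim that our penalty is efficiently computable.

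## 1. Introduction

Genomic studies often aim to find the groups of genes, or pathways, that affect a binary phenotype. Expression levels are correlated, and this is a difficulty for penalized regression. The Lasso selects consistently only under an irrepresentable condition, which limits the correlation between important and unimportant variables [16,17]. The group Lasso has the same limitation [3].

Li, Yu and Wang [9] proposed a hierarchical penalty for logistic regression in multiple studies. Their Theorem 1 asserts that some local solution (a) selects the right pathways and (b) estimates the leading effects at nearly the parametric rate, with no irrepresentable condition. They attribute this advantage over convex penalties to the infinite slope of their penalty at zero. Other nonconvex penalties also avoid the condition [10]. A convex penalty with properties (a) and (b) would improve on [9], because no choice among local solutions would be needed. This paper determines how far that improvement is possible.

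The closest earlier results are the necessary conditions of Lee, Sun and Taylor [8] for geometrically decomposable penalties and of Vaiter, Peyré and Fadili [15] for partly smooth penalties. Each decides whether one given regularizer, with a varying multiplier, succeeds on a given design. When that regularizer fails, another may succeed. Lower bounds for large classes of convex penalties appear in [4,5,14], but they concern estimation or prediction risk in linear models. We know of no published example of fixed dimension in which selection and estimation consistency are incompatible for every convex penalty.

We show that such examples exist in logistic regression, and we find exactly where they begin. Let $\theta_*=1.5434\ldots$ be the positive root of $\theta\tanh(\theta/2)=1$. If the linear predictors are confined to $(-\theta_*,\theta_*)$, a convex penalty achieves (a) and (b) however strongly the genes are correlated. If they may exceed $\theta_*$ by any amount, two genes and three parameter values suffice to rule out all convex penalties. This failure is pointwise in the parameter, persists as the sample size grows, and affects the whole regularization path. We also find the sharp thresholds in terms of the loss of Fisher information and in terms of its condition number.

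Section 2 sets up the model and constructs the penalty. Section 3 describes the obstruction behind the lower bounds. Section 4 states the three thresholds, and Section 5 extends the two-gene example to multiple studies with fitted intercepts. Section 6 discusses the limits of the results. The proofs are in the Appendix.

## 2. A shrinkage penalty for pathway selection

We observe independent phenotypes $y_1,\ldots,y_n$ and deterministic rows $x_1,\ldots,x_n\in\mathbb R^d$ of a design matrix $X$. Under the parameter $\beta$, the density of $y_i$ with respect to a fixed nondegenerate measure is $\exp\{y\,x_i^\top\beta-f(x_i^\top\beta)\}$. We assume that $f$ is finite on $\mathbb R$, so that it is analytic and $f''>0$. Logistic regression has $f(\theta)=\log(1+e^\theta)$. The loss and its Hessian are

$$
\ell(\gamma)=\frac1n\sum_{i=1}^n\{f(x_i^\top\gamma)-y_ix_i^\top\gamma\},\qquad
\Sigma_n(\gamma)=\frac1n\sum_{i=1}^n f''(x_i^\top\gamma)x_ix_i^\top .
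$$

The coordinates are partitioned into pathways. We write $\gamma_k$ and $\nabla_k\ell$ for the blocks belonging to pathway $k$, and $\mathcal P(\gamma)=\{k:\gamma_k\ne0\}$. The norm $\|\cdot\|$ is Euclidean. The *oracle estimator* $\tilde\beta$ minimizes $\ell(\gamma)$ subject to $\mathcal P(\gamma)\subseteq\mathcal P(\beta)$.

Multiple studies are covered by a block-diagonal $X$, in which a pathway collects the coefficients of its genes in all studies. As in the theory of [9], there is no intercept until Section 5.

Fix $\eta>0$ and put $t=1+\eta$. The function

$$
R(\gamma)=t^{-1}\ell(t\gamma)-\ell(\gamma) \tag{1}
$$

does not depend on the phenotypes. Adding it to the loss divides the minimizer over any subspace by $t$. To see when it is convex, define

$$
H(\theta)=\theta f'(\theta)-f(\theta),\qquad h(\theta)=H'(\theta)=\theta f''(\theta).
$$

Differentiating $f(\tau\theta)/\tau$ in $\tau$ gives

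$$
R(\gamma)=\frac1n\sum_{i=1}^n\int_1^t\tau^{-2}H(\tau x_i^\top\gamma)\,d\tau. \tag{2}
$$

Thus $R$ has positive curvature where $h$ increases. We use this curvature to create kinks along the sparse subspaces. For a nonempty bounded set $\mathcal D\subset\mathbb R^d$ and $\nu>0$, let

$$
\rho(\gamma')=\sup_{\gamma\in\mathcal D}\Big\{R(\gamma)+\nabla R(\gamma)^\top(\gamma'-\gamma)+\nu\sum_{k\notin\mathcal P(\gamma)}\|\gamma'_k\|\Big\}. \tag{3}
$$

This is a finite convex function on $\mathbb R^d$. For a differentiable function $g$, write $D_g(u,v)=g(u)-g(v)-\nabla g(v)^\top(u-v)$.

**Proposition 1.** *Suppose that*

$$
D_R(\gamma',\gamma)\ge\nu\sum_{k\notin\mathcal P(\gamma)}\|\gamma'_k\|\quad\text{for all }\gamma,\gamma'\in\mathcal D. \tag{4}
$$

*Suppose also that $\tilde\beta/t\in\mathcal D$, that the columns of $X$ in the pathways $\mathcal P(\tilde\beta)$ are linearly independent, and that $\|\nabla_k\ell(\tilde\beta)\|<\nu$ for all $k\notin\mathcal P(\tilde\beta)$. Then $\tilde\beta/t$ is the unique minimizer of $\ell+\rho$.*

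The ingredients of (3) have precedents. Shrinkage by a known factor occurs in the elastic net [18]. Convex relaxations of a quadratic penalty restricted to sparse vectors are studied in [13]. For binary data, $H$ is the negative entropy, which is used as a penalty in [12].

## 3. An obstruction to convex penalties

By a *fixed-dimensional design* we mean a sequence of designs with the following properties. The dimension and the partition are fixed, and all rows lie in a compact set $\mathcal X$. The empirical distribution of the rows converges weakly to a law $Q$ with a positive definite second-moment matrix. Then $\Sigma_n(\gamma)$ converges, uniformly on compact sets, to the positive definite matrix

$$
\Sigma(\gamma)=\int f''(x^\top\gamma)xx^\top\,dQ(x).
$$

Our lower bounds hold for every *quasi-convex* penalty $\rho:\mathbb R^d\to(-\infty,\infty]$, meaning every function with convex sublevel sets. The penalty may depend on anything except the observed phenotypes and the unknown true parameter. Its *path* is the set of points at which $\rho$ is finite and $\ell+\lambda\rho$ has a local minimum for some $\lambda>0$. An estimator whose multiplier $\lambda$ is chosen from the data lies on the path.

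**Definition 1.** A finite set $F\subset\mathbb R^d$ *defeats convex penalization* if, for every $p<1/2$, there are $r>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every quasi-convex $\rho$, there is a $\beta\in F$ such that, with probability at least $p$ under $\beta$, no point $\hat\beta$ on the path satisfies

$$
\mathcal P(\hat\beta)\subseteq\mathcal P(\beta)\quad\text{and}\quad\|\hat\beta-\beta\|\le r. \tag{5}
$$

Since $F$ is finite, any sequence of penalties then fails at one fixed $\beta\in F$ for infinitely many $n$. Hence no sequence is consistent in both selection and estimation at every point of $F$.

**Definition 2.** The vertex set $F$ of a polytope in $\mathbb R^d$ is a *trap* if each $\beta\in F$ has a vector $w_\beta$ such that

$$
\{\Sigma(\beta)w_\beta\}_k=0\ \text{ for all }k\in\mathcal P(\beta),\qquad \beta+w_\beta\in\operatorname{int}\operatorname{conv}F. \tag{6}
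$$

In words, one can enter the polytope from each vertex in a direction orthogonal to the true submodel, where orthogonality is measured by the Fisher information at that vertex.

**Proposition 2.** *In a fixed-dimensional design, every trap defeats convex penalization. A trap remains a trap under sufficiently small changes of the matrices $\Sigma(\beta)$, $\beta\in F$.*

The proof compares one solution near each vertex and examines the one with the largest penalty. It is similar in spirit to revealed preference arguments [2].

We mainly use one polytope. Take $s+1$ pathways with one gene each, and let

$$
F_s=\{0,\beta^{(1)},\ldots,\beta^{(s+1)}\},\qquad \beta^{(j)}=\mathbf 1-e_j,
$$

where $\mathbf 1$ is the vector of ones and $e_j$ is the $j$th coordinate vector.

**Lemma 1.** *Suppose there is a $c>1/s$ such that, for every $j$, the vector $\Sigma(\beta^{(j)})(e_j-c\beta^{(j)})$ vanishes outside coordinate $j$. Then $F_s$ is a trap.*

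**Example 1.** Let $\theta_1<\theta_2$ satisfy $h(\theta_1)>h(\theta_2)$, and let the rows alternate between $(\theta_1,\theta_2)$ and $(\theta_2,\theta_1)$. Since $h(\theta)$ has the sign of $\theta$, the two numbers have the same sign, so the design has full rank. Moreover,

$$
\Sigma_{12}(e_1)-\Sigma_{11}(e_1)=\tfrac12(\theta_2-\theta_1)\{h(\theta_1)-h(\theta_2)\}>0.
$$

By symmetry, Lemma 1 applies with $c=\Sigma_{12}(e_1)/\Sigma_{11}(e_1)>1$. Hence $F_1=\{0,e_1,e_2\}$ defeats convex penalization. In logistic regression, the rows $(2,3)$ and $(3,2)$ are an instance, with $c\approx1.09$.

## 4. Theoretical properties

### 4.1. The range of the linear predictor

For an open interval $I$ containing $0$, let $\Theta_I=\{\beta:x^\top\beta\in I\text{ for all }x\in\mathcal X\}$.

**Theorem 1.**

(a) *Suppose that $\theta f''(\theta)$ is nondecreasing on $I$. Let $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$. For every fixed-dimensional design, there are finite convex penalties $\rho_n$ such that the following holds for every $\beta\in\Theta_I$. With probability tending to one, $\ell+\rho_n$ has the unique minimizer $\hat\beta=\tilde\beta/(1+\eta_n)$. In particular,*

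$$
\Pr\{\mathcal P(\hat\beta)=\mathcal P(\beta)\}\to1,\qquad\|\hat\beta-\beta\|=O_p(\eta_n).
$$

(b) *Otherwise, there is a fixed-dimensional design with two single-gene pathways for which three points of $\Theta_I$ defeat convex penalization.*

**Remark 1.** In logistic regression, $h'(\theta)=f''(\theta)\{1-\theta\tanh(\theta/2)\}$. The largest interval allowed in part (a) is as follows for three common families.

| Family | Linear predictor | Mean of the phenotype |
|---|---|---|
| Bernoulli | $(-\theta_*,\theta_*)$ | $(0.1760\ldots,\,0.8239\ldots)$ |
| Poisson | $(-1,\infty)$ | $(1/e,\infty)$ |
| Gaussian | $\mathbb R$ | $\mathbb R$ |

The points $\pm\theta_*$ are also the classical D-optimal design points for the logistic model [1]. The choice $\eta_n=n^{-1/2}\log n$ gives the nearly parametric rate sought in [9]. Applying part (a) to the partition into single coordinates gives gene selection consistency in every study.

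**Remark 2.** A nonconvex penalty succeeds on the design in part (b). With one study and one gene per pathway, the penalty of [9] is a bridge penalty, proportional to $\sum_j|\gamma_j|^\alpha$ for some $\alpha\in(0,1)$. The standard argument for such penalties (cf. [7]) applies with multiplier $n^{-1/2}$.

Indeed, $\sum_j(|\beta_j|^\alpha-|\gamma_j|^\alpha)\le C_\beta\|\gamma-\beta\|$, so global minimizers lie within $O_p(n^{-1/2})$ of $\beta$. Setting the truly null coordinates to zero raises the loss by at most $O_p(n^{-1/2})\sum|\hat\beta_j|$ and lowers the penalty by $n^{-1/2}\sum|\hat\beta_j|^\alpha$, with both sums over those coordinates. They must therefore vanish with probability tending to one.

### 4.2. The loss of information

For logistic regression, the bound on every linear predictor can be replaced by an averaged condition, and the dimension can grow. Put

$$
q_*=\frac{f''(\theta_*)}{f''(0)}=1-\theta_*^{-2}=0.5802\ldots,\qquad \delta_n=\Big\{\frac{\log(2dn)}{2n}\Big\}^{1/2}.
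$$

Let $G$ be the largest number of coordinates in a pathway, and let $\Theta$ be a nonempty bounded parameter set. We use the following conditions, in which $\phi,B,q>0$ and $s\ge1$.

(C1) All entries of $X$ lie in $[-1,1]$, and $v^\top\Sigma_n(0)v\ge\phi\|v\|^2$ whenever $|\mathcal P(v)|\le2s$.

(C2) Every $\beta\in\Theta$ has $|\mathcal P(\beta)|\le s$, and $\|\beta_k\|\ge B$ for all $k\in\mathcal P(\beta)$.

(C3) $v^\top\Sigma_n(\gamma)v\ge q\,v^\top\Sigma_n(0)v$ whenever $|\mathcal P(v)|\le2s$ and $\gamma\in\operatorname{conv}\{0,\beta,\beta'\}$ for some $\beta,\beta'\in\Theta$.

**Theorem 2.** *Consider logistic regression.*

(a) *For $q\in(q_*,1]$ there is a constant $C=C(q,\phi)$ with the following property. Assume* (C1)–(C3) *and*

$$
CsG\delta_n\le1,\qquad \eta:=CG\sqrt s\,\delta_n/B\le1.
$$

*Then there is a finite convex penalty $\rho$ such that, for every $\beta\in\Theta$, with probability at least $1-1/n$, the unique minimizer of $\ell+\rho$ is $\hat\beta=\tilde\beta/(1+\eta)$, and*

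$$
\mathcal P(\hat\beta)=\mathcal P(\beta),\qquad\|\hat\beta_k-\beta_k\|\le2\eta\|\beta_k\|\ \text{ for all }k.
$$

(b) *For $q\in(0,q_*)$ there are a fixed-dimensional design with $d=2$ and a three-point set $\Theta$ that defeats convex penalization, although* (C1)–(C3) *hold for all $n\ge2$ with $s=G=1$ and fixed $\phi$ and $B$.*

**Remark 3.** If $\|X\beta\|_\infty\le L<\theta_*$ on $\Theta$, then (C3) holds with $q=4f''(L)>q_*$. Condition (C3) also allows some subjects to have extreme risks. As in [9], no irrepresentable condition is imposed, and individual genes in an important pathway may have arbitrarily small effects. Our conclusion concerns the unique global minimizer. In exchange, we need (C3), an eigenvalue condition on whole pathways, and a signal of order at least $G\sqrt s\,\delta_n$, which is more than [9] assumes. We have not optimized the dependence on $s$ and $G$.

### 4.3. The condition number

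We now drop all restrictions on the range and ask how well conditioned the problem must be. Define

$$
\kappa_s=\frac{\sqrt{s+1}+1}{\sqrt{s+1}-1}.
$$

**Theorem 3.** *Consider logistic regression, and let $s\ge1$.*

(a) *Take any fixed-dimensional design and the group Lasso penalty $\lambda_n\sum_k\|\gamma_k\|$, with $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$. The estimator is consistent in pathway selection and in estimation at every $\beta$ with $|\mathcal P(\beta)|\le s$ and $\operatorname{cond}\Sigma(\beta)<\kappa_s$.*

(b) *For every $\kappa>\kappa_s$, there is a fixed-dimensional design with $s+1$ single-gene pathways such that $\operatorname{cond}\Sigma(\beta)<\kappa$ for all $\beta\in F_s$, and $F_s$ defeats convex penalization.*

**Remark 4.** Part (a) is the usual irrepresentable argument [3,8], and is included to show that part (b) is sharp. The constant $\kappa_s$ corresponds to the restricted isometry constant $1/\sqrt{s+1}$, which is known to be sharp for orthogonal matching pursuit [11]. Part (b) shows that, for binary phenotypes, this constant limits all convex penalties, including those built from the design. Since $\kappa_s\to1$, failure can occur with nearly isotropic information at each of the $s+2$ parameters. For Gaussian phenotypes, Theorem 1(a) allows every finite condition number.

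## 5. Multiple studies and intercepts

The estimator of [9] pools $M$ studies and fits an unpenalized intercept in each. Neither feature removes the obstruction. Let $e_{km}$ be the coordinate vector of gene $k$ in study $m$.

**Proposition 3.** *Fix $M\ge1$ and $\theta_*\le\theta_1<\theta_2$. Consider $M$ logistic studies of asymptotically equal size, each with the rows $\pm(\theta_1,\theta_2)$ and $\pm(\theta_2,\theta_1)$ in asymptotically equal proportions. Let pathway $k\in\{1,2\}$ consist of the $M$ coefficients of gene $k$. Then $F=\{\pm e_{km}\}$ defeats convex penalization.*

*This remains true if each study has a fitted, unpenalized intercept whose true value is zero, and the distance in* (5) *includes the intercepts.*

## 6. Discussion

Whether pathway selection needs a nonconvex penalty depends on the distribution of the phenotype as well as on the correlations among genes. In fixed dimension, a convex penalty always suffices for Gaussian phenotypes and for binary phenotypes with moderate risks. For binary phenotypes with more extreme risks it may not, and over classes defined only by the condition number, no convex penalty improves on the group Lasso. This supports the case for nonconvexity made in [9] and marks the range in which it applies.

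The thresholds are worst-case statements, so a particular design beyond them may still admit a good convex penalty. The lower bounds concern the likelihood loss. They do not cover thresholding after fitting, or penalties whose shape is estimated from the phenotypes, such as the adaptive Lasso [17].

The penalty (3) involves a supremum over many supports, and we do not know how to evaluate it efficiently. We also leave open the case $q=q_*$ in Theorem 2, and the exact threshold when unknown intercepts are left unpenalized.

## Appendix. Proofs

**Proof of Proposition 1.** Let $\gamma'\in\mathcal D$. By (4), every term of the supremum in (3) is at most $R(\gamma')$, and the term with $\gamma=\gamma'$ equals $R(\gamma')$. Hence $\rho=R$ on $\mathcal D$.

Now put $\gamma=\tilde\beta/t$ and $S=\mathcal P(\gamma)$. By (1), $\nabla\ell(\gamma)+\nabla R(\gamma)=\nabla\ell(\tilde\beta)$. This vector vanishes on $S$ because $\tilde\beta$ is the oracle estimator. Using the term of (3) indexed by $\gamma$, we obtain, for every $\gamma'\in\mathbb R^d$,

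$$
(\ell+\rho)(\gamma')-(\ell+\rho)(\gamma)\ge D_\ell(\gamma',\gamma)+\sum_{k\notin S}\{\nu-\|\nabla_k\ell(\tilde\beta)\|\}\|\gamma'_k\|.
$$

Both terms on the right are nonnegative. If both vanish, then $X\gamma'=X\gamma$ and $\mathcal P(\gamma')\subseteq S$. Linear independence then gives $\gamma'=\gamma$. ∎

**Proof of Proposition 2.** Fix $\beta\in F$, and let $S$ be the set of coordinates in the pathways $\mathcal P(\beta)$. For a positive definite matrix $\Gamma$, let $w_\beta(\Gamma)$ be the unique vector that agrees with $w_\beta$ outside $S$ and satisfies $\{\Gamma w_\beta(\Gamma)\}_S=0$. It depends continuously on $\Gamma$ and equals $w_\beta$ at $\Gamma=\Sigma(\beta)$. This proves the second assertion. We prove the first in two steps.

*Step 1: choice of constants.* Since $\beta$ is a vertex, $w_\beta\ne0$. Let $Z_\beta\sim N(0,\Sigma(\beta))$. Given $p<1/2$, choose $\varepsilon>0$ so small that, for every $\beta\in F$,

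$$
\Pr(Z_\beta^\top w_\beta>\varepsilon\|Z_\beta\|)>p
$$

and the closed ball of radius $3\varepsilon$ about $\beta+w_\beta$ lies in $\operatorname{conv}F$.

Put $\xi_\beta=-\nabla\ell(\beta)$, and define the set of phenotype vectors

$$
E_\beta=\{y:\xi_\beta^\top w_\beta>\varepsilon\|\xi_\beta\|\}.
$$

The rows and the third moments of the $y_i$ are bounded. By Lyapunov's theorem, $\sqrt n\,\xi_\beta$ converges in law to $Z_\beta$ under $\beta$. Hence $\Pr_\beta(E_\beta)\ge p$ for all $\beta\in F$ and all $n$ beyond some $n_0$.

For $\gamma\in\mathbb R^d$, let

$$
\Gamma_n(\beta,\gamma)=\int_0^1\Sigma_n\{\beta+\tau(\gamma-\beta)\}\,d\tau.
$$

By continuity and locally uniform convergence, we can choose $r\in(0,\varepsilon]$ and enlarge $n_0$ so that this matrix is positive definite and

$$
\|w_\beta\{\Gamma_n(\beta,\gamma)\}-w_\beta\|\le\varepsilon \tag{A.1}
$$

whenever $\beta\in F$, $\|\gamma-\beta\|\le r$ and $n\ge n_0$. None of these choices involves the penalty.

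*Step 2: the contradiction.* Fix $n\ge n_0$ and a quasi-convex $\rho$. It suffices to find a $\beta\in F$ such that no $y\in E_\beta$ has a point on its path satisfying (5).

Suppose there is no such $\beta$. For each $\beta\in F$, choose $y_\beta\in E_\beta$ and a point $\gamma_\beta$ on the path for $y_\beta$ that satisfies (5). Let $\mathcal K$ be the convex hull of the points $\gamma_\beta$. From now on, let $\beta$ be a vertex for which $\rho(\gamma_\beta)$ is largest. By quasi-convexity,

$$
\rho\le\rho(\gamma_\beta)\quad\text{on }\mathcal K. \tag{A.2}
$$

Write $\Gamma=\Gamma_n(\beta,\gamma_\beta)$ and $w=w_\beta(\Gamma)$. The support functions of $\mathcal K$ and $\operatorname{conv}F$ differ by at most $r\le\varepsilon$ on unit vectors. Thus $\mathcal K$ contains the closed ball of radius $2\varepsilon$ about $\beta+w_\beta$. By (A.1), it contains $\gamma_\beta+w$.

Let $\ell$ be the loss for the data $y_\beta$. Then $\nabla\ell(\gamma_\beta)=-\xi_\beta+\Gamma(\gamma_\beta-\beta)$. The vector $\gamma_\beta-\beta$ is supported on $S$, where $\Gamma w$ vanishes. Therefore

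$$
\nabla\ell(\gamma_\beta)^\top w=-\xi_\beta^\top w\le-\xi_\beta^\top w_\beta+\varepsilon\|\xi_\beta\|<0.
$$

A small step from $\gamma_\beta$ in the direction $w$ strictly lowers $\ell$. By (A.2), it does not raise $\rho$. So $\gamma_\beta$ is not a local minimizer of $\ell+\lambda\rho$ for any $\lambda>0$, which is a contradiction. ∎

**Proof of Lemma 1.** The set $F_s$ is the vertex set of a simplex in $\mathbb R^{s+1}$. The barycentric coordinates of a point $\gamma$ are $1-\mathbf 1^\top\gamma/s$ for the vertex $0$, and $\mathbf 1^\top\gamma/s-\gamma_l$ for the vertex $\beta^{(l)}$.

For $\gamma=\beta^{(j)}+\tau(e_j-c\beta^{(j)})$, the coordinates for $0$, for $\beta^{(l)}$ with $l\ne j$, and for $\beta^{(j)}$ are, respectively,

$$
\tau(c-1/s),\qquad\tau/s,\qquad1-\tau(c+1-1/s).
$$

All are positive for small $\tau>0$, so (6) holds at $\beta^{(j)}$. At the vertex $0$, the first requirement in (6) is empty, and any interior point can serve as $w_0$. ∎

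**Proof of Theorem 1.** Part (b) is Example 1 with $\theta_1,\theta_2\in I$ and with $\mathcal X$ consisting of the two rows.

For part (a), note that $h$ is analytic and $h'(0)>0$. It is therefore strictly increasing on $I$, and $H$ is strictly convex there. Choose $\phi>0$ such that $n^{-1}\|Xv\|^2\ge\phi\|v\|^2$ for all $v$ and all large $n$.

Let $J_1\subset J_2\subset\cdots$ be compact subintervals of $I$ that contain $0$ and whose interiors cover $I$. By strict convexity and compactness, there are constants $m_j>0$ such that

$$
D_H(u,v)\ge m_j\{(u-v)^2-\phi/(2j^2)\}_+\qquad\text{for }u,v\in J_j. \tag{A.3}
$$

With $t=1+\eta_n$, define

$$
\mathcal D_{n,j}=\{\gamma:\ tx^\top\gamma\in J_j\text{ for all }x\in\mathcal X,\ \ \|\gamma_k\|\ge1/j\text{ for all }k\in\mathcal P(\gamma)\}.
$$

This set contains $0$, and it is bounded because $\mathcal X$ spans $\mathbb R^d$.

Let $\gamma,\gamma'\in\mathcal D_{n,j}$. For $1\le\tau\le t$, both $\tau x_i^\top\gamma$ and $\tau x_i^\top\gamma'$ lie in $J_j$. By (2) and (A.3),

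$$
\begin{aligned}
D_R(\gamma',\gamma)&=\frac1n\sum_i\int_1^t\tau^{-2}D_H(\tau x_i^\top\gamma',\tau x_i^\top\gamma)\,d\tau\\
&\ge\eta_nm_j\phi\,\{\|\gamma'-\gamma\|^2-1/(2j^2)\}_+ .
\end{aligned}
$$

If $\sum_{k\notin\mathcal P(\gamma)}\|\gamma'_k\|$ is nonzero, then $\|\gamma'-\gamma\|\ge1/j$ and the sum is at most $j\|\gamma'-\gamma\|^2$. Hence (4) holds with $\nu_{n,j}=\eta_nm_j\phi/(2j)$.

Let $j_n\to\infty$ so slowly that $\sqrt n\,\nu_{n,j_n}\to\infty$. Let $\rho_n$ be the penalty (3) built from $\mathcal D_{n,j_n}$ and $\nu_{n,j_n}$.

Fix $\beta\in\Theta_I$. We have $\nabla\ell(\beta)=O_p(n^{-1/2})$, and for large $n$ the eigenvalues of $\Sigma_n$ are bounded above and away from zero near $\beta$. By convexity, $\tilde\beta$ exists with probability tending to one, and

$$
\tilde\beta-\beta=O_p(n^{-1/2}),\qquad\nabla\ell(\tilde\beta)=O_p(n^{-1/2}).
$$

The set $\{x^\top\beta:x\in\mathcal X\}$ is a compact subset of $I$. Thus, with probability tending to one, $\mathcal P(\tilde\beta)=\mathcal P(\beta)$, $\tilde\beta/t\in\mathcal D_{n,j_n}$ and $\|\nabla\ell(\tilde\beta)\|<\nu_{n,j_n}$. Proposition 1 completes the proof. ∎

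**Proof of Theorem 2.** We prove part (a) in three steps.

*Step 1: a scalar inequality.* Put $z=\tanh^2(\theta/2)=1-4f''(\theta)$. Then $4h'(\theta)=\psi(z)$, where

$$
\psi(z)=(1-z)(1-2\sqrt z\operatorname{artanh}\sqrt z)=1-3z+\sum_{k\ge2}\frac{4z^k}{(2k-1)(2k-3)}.
$$

The series shows that $\psi$ is convex on $[0,1)$. At $z_*=\theta_*^{-2}$ we have $\psi(z_*)=0$ and $\psi'(z_*)=-c_*$, where $c_*=(1+\theta_*^2)/2>1$. The tangent line at $z_*$ gives

$$
h'(\theta)\ge c_*\{f''(\theta)-q_*f''(0)\}\qquad\text{for all }\theta\in\mathbb R. \tag{A.4}
$$

We also use the bounds

$$
e^{-|u|}\le f''(\theta+u)/f''(\theta)\le e^{|u|}, \tag{A.5}
$$

which follow from $|(\log f'')'|\le1$.

*Step 2: the penalty.* Set $\varepsilon=\frac12\log(q/q_*)<\log2$ and $q'=e^{-\varepsilon}q>q_*$. With $t=1+\eta\le2$, let

$$
\mathcal D=\{(\beta+v)/t:\ \beta\in\Theta,\ \mathcal P(v)\subseteq\mathcal P(\beta),\ \|Xv\|_\infty\le\varepsilon,\ \|v\|\le B/2\}.
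$$

Each element of $\mathcal D$ has at most $s$ nonzero blocks, each of norm at least $B/4$.

Take $\gamma,\gamma'\in\mathcal D$ and put $u=\gamma'-\gamma$. Let $\zeta$ lie on the segment between them, and let $1\le\tau\le t$. The linear predictors of $\tau\zeta$ are within $\varepsilon$ of those of a point in one of the triangles in (C3). By (A.5),

$$
u^\top\Sigma_n(\tau\zeta)u\ge q'\,u^\top\Sigma_n(0)u.
$$

Now (2), (A.4) and (C1) give

$$
u^\top\nabla^2R(\zeta)u=\int_1^t\frac1n\sum_ih'(\tau x_i^\top\zeta)(x_i^\top u)^2\,d\tau\ge\eta(q'-q_*)\phi\|u\|^2.
$$

Hence $D_R(\gamma',\gamma)\ge\eta(q'-q_*)\phi\|u\|^2/2$. Also $\sum_{k\notin\mathcal P(\gamma)}\|\gamma'_k\|\le4\|u\|^2/B$. Therefore (4) holds with

$$
\nu=\eta(q'-q_*)\phi B/8=C(q'-q_*)\phi\,G\sqrt s\,\delta_n/8.
$$

Let $\rho$ be the corresponding penalty (3). We take

$$
C>\max\Big\{\frac{18}{\phi},\ \frac9{\phi\varepsilon},\ \frac{56}{(q'-q_*)\phi^{3/2}}\Big\}.
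$$

*Step 3: the oracle estimator.* Fix $\beta\in\Theta$. By Hoeffding's inequality and a union bound, $\|\nabla\ell(\beta)\|_\infty\le\delta_n$ with probability at least $1-1/n$. We work on this event.

Consider vectors $v$ with $\mathcal P(v)\subseteq\mathcal P(\beta)$, and write $\|v\|_\beta^2=v^\top\Sigma_n(\beta)v$. Since $q>1/2$, we have $\|v\|_\beta^2\ge\phi\|v\|^2/2$. Put $r=6\sqrt{sG/\phi}\,\delta_n$. On the ellipsoid $\|v\|_\beta\le r$,

$$
\|v\|\le9\sqrt{sG}\,\delta_n/\phi\le\eta B/2,\qquad\|Xv\|_\infty\le\sqrt{sG}\,\|v\|\le\varepsilon. \tag{A.6}
$$

On its boundary, Taylor's formula and (A.5) give

$$
\ell(\beta+v)-\ell(\beta)\ge\frac{r^2}4-\sqrt{2sG/\phi}\,\delta_nr>0.
$$

By convexity, $\tilde\beta=\beta+v$ for some $v$ in the ellipsoid. (If $\beta=0$, this holds with $v=0$.) By (A.6), $\mathcal P(\tilde\beta)=\mathcal P(\beta)$ and $\tilde\beta/t\in\mathcal D$.

Next, (A.5), the Cauchy–Schwarz inequality and $f''\le1/4$ give

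$$
\|\nabla\ell(\tilde\beta)-\nabla\ell(\beta)\|_\infty\le\frac2n\sum_if''(x_i^\top\beta)|x_i^\top v|\le\|v\|_\beta\le r.
$$

Condition (C1) forces $\phi\le1/4$. Hence, for every $k$,

$$
\|\nabla_k\ell(\tilde\beta)\|\le\sqrt G(\delta_n+r)\le7G\sqrt{s/\phi}\,\delta_n<\nu.
$$

Proposition 1 yields $\hat\beta=\tilde\beta/t$. Finally, for $k\in\mathcal P(\beta)$,

$$
\|\hat\beta_k-\beta_k\|\le\eta\|\beta_k\|+\|v\|\le2\eta\|\beta_k\|,
$$

and the other blocks are zero. This proves part (a).

For part (b), use Example 1 with $\theta_1=\theta_*$ and with $\theta_2>\theta_*$ so close to $\theta_*$ that $4f''(\theta_2)\ge q$. Divide the rows by $\theta_2$ and take $\Theta=\theta_2F_1$, which is still a trap. Conditions (C1) and (C2) hold with $s=1$, a fixed $\phi$ and $B=\theta_2$. All linear predictors on $\operatorname{conv}\Theta$ lie in $[0,\theta_2]$, so (C3) holds. Proposition 2 applies. ∎

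**Proof of Theorem 3.** (a) Write $\Sigma=\Sigma(\beta)$ and $\kappa=\operatorname{cond}\Sigma$. Let $S$ be the set of coordinates in $\mathcal P(\beta)$. Let $z$ have blocks $\beta_k/\|\beta_k\|$ for $k\in\mathcal P(\beta)$, so that $\|z\|\le\sqrt s$. Put $u=(\Sigma_{SS}^{-1}z,0)$ and write $\Sigma u=(z,g)$.

Let $\hat\beta$ minimize the group Lasso criterion over vectors supported on $S$. Local strong convexity gives $\hat\beta-\beta=O_p(\lambda_n)$. The stationarity equations then give $(\hat\beta-\beta)/\lambda_n\to-u$, and hence $\nabla\ell(\hat\beta)/\lambda_n\to-(z,g)$, in probability.

The Kantorovich inequality [6] states that

$$
u^\top\Sigma u\ge\frac{2\sqrt\kappa}{1+\kappa}\|u\|\,\|\Sigma u\|.
$$

Since $u^\top\Sigma u\le\|u\|\,\|z\|$ and $\|\Sigma u\|^2=\|z\|^2+\|g\|^2$, it follows that

$$
\|g\|\le\frac{\kappa-1}{2\sqrt\kappa}\sqrt s.
$$

The right side is less than one exactly when $\kappa<\kappa_s$. So, with probability tending to one, $\hat\beta$ satisfies the optimality conditions of the unrestricted problem and $\mathcal P(\hat\beta)=\mathcal P(\beta)$. The minimizer is unique because $\ell$ is strictly convex for large $n$.

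(b) We first choose target information matrices and then construct a design that approximates them.

*Step 1: the targets.* Let $a>1/\sqrt s$ and $v_j=\beta^{(j)}/\sqrt s$. Define

$$
\Gamma_j=(v_j+ae_j)(v_j+ae_j)^\top+\Delta_j,\qquad\Delta_j=\mathrm{Id}-v_jv_j^\top+a^2e_je_j^\top.
$$

In the orthonormal pair $(v_j,e_j)$, the matrix $\Gamma_j$ is

$$
\begin{pmatrix}1&a\\a&1+2a^2\end{pmatrix},
$$

and it is the identity on the orthogonal complement. The eigenvalues of this block are $1+a^2\pm a\sqrt{1+a^2}$, and they lie on either side of $1$. Thus

$$
\operatorname{cond}\Gamma_j=(\sqrt{1+a^2}+a)^2,
$$

which equals $\kappa_s$ at $a=1/\sqrt s$. Fix $a>1/\sqrt s$ so that $\operatorname{cond}\Gamma_j<\kappa$.

We have $\Gamma_j(e_j-av_j)=(1+a^2)e_j$. This is the hypothesis of Lemma 1 with $c=a/\sqrt s>1/s$. By the stability of (6) shown in the proof of Proposition 2, there are open neighborhoods $N_j$ of $\Gamma_j$ with two properties. All their elements have condition number below $\kappa$, and $F_s$ is a trap whenever $\Sigma(\beta^{(j)})\in N_j$ for all $j$.

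*Step 2: a rank-one decomposition.* The matrix $\Delta_j$ is positive semidefinite, and its kernel is spanned by $\beta^{(j)}$. Hence $\Delta_j^{1/2}\beta^{(l)}\ne0$ for $l\ne j$. Choose an orthonormal basis $o_1,\ldots,o_{s+1}$, none of whose members is orthogonal to any of these vectors or to any $\beta^{(l)}$. Almost every orthonormal basis has this property. Put

$$
u_{j0}=v_j+ae_j,\qquad u_{ji}=\Delta_j^{1/2}o_i\quad(1\le i\le s+1).
$$

Then $\Gamma_j=\sum_{i=0}^{s+1}u_{ji}u_{ji}^\top$, and

$$
|u_{ji}^\top\beta^{(j)}|<|u_{ji}^\top\beta^{(l)}|\qquad\text{for all }i\text{ and all }l\ne j. \tag{A.7}
$$

For $i\ge1$, the left side is zero and the right side is not. For $i=0$, the two sides are $\sqrt s$ and $\sqrt s+a-1/\sqrt s$.

*Step 3: the design.* Form a finite measure by placing mass $\{T^2f''(Tu_{ji}^\top\beta^{(j)})\}^{-1}$ at each point $Tu_{ji}$. Its information matrix at $\beta^{(l)}$ is

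$$
\sum_{j,i}\frac{f''(Tu_{ji}^\top\beta^{(l)})}{f''(Tu_{ji}^\top\beta^{(j)})}\,u_{ji}u_{ji}^\top.
$$

Since $e^{-|\theta|}/4\le f''(\theta)\le e^{-|\theta|}$, (A.7) shows that this matrix tends to $\Gamma_l$ as $T\to\infty$. Fix $T$ so that it lies in $N_l$ for every $l$.

It remains to control the condition number at $0$. Add mass $W/\{U^2f''(0)\}$ at each point $Uo_i$. This adds $W\,\mathrm{Id}$ to the information at $0$, whatever the value of $U$. Fix $W$ so large that the condition number at $0$ is below $\kappa$. As $U\to\infty$, the added information at each $\beta^{(l)}$ tends to zero, because $o_i^\top\beta^{(l)}\ne0$. Fix $U$ so that the information at $\beta^{(l)}$ stays in $N_l$ for every $l$.

Normalize the measure to a probability law $Q$. This changes neither the condition numbers nor (6). Any sequence of designs on the finite support of $Q$ whose frequencies converge to $Q$ now has the required properties, by Proposition 2. ∎

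**Proof of Proposition 3.** The function $h$ is strictly decreasing on $[\theta_*,\infty)$, so Example 1 applies and provides $c>1$. Since $f''$ is even, changing the sign of a row or of the parameter does not change the information. The information is block diagonal across studies.

At $\beta=\pm e_{1m}$, take $w_\beta=\pm(c^{-1}e_{2m}-e_{1m})$. Then $\Sigma(\beta)w_\beta$ vanishes on pathway 1, and $\|\beta+w_\beta\|_1=1/c<1$. The same holds with the two genes exchanged. Since $\operatorname{conv}F$ is the unit $L_1$-ball, $F$ is a trap, and Proposition 2 applies.

Now include the intercepts. At zero intercepts, the sign symmetry of the rows makes the limiting information between intercepts and gene effects vanish. So $w_\beta$, extended by zeros, is also orthogonal to the intercept directions.

Repeat the proof of Proposition 2 with the intercept coordinates added to every $S$. Replace $\operatorname{conv}F$ and $\mathcal K$, taken in the space of gene effects, by their products with $\mathbb R^M$. Inequality (A.2) holds on the enlarged set because $\rho$ does not depend on the intercepts. The remaining steps are unchanged. ∎
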